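# Extended Plefka Equations without Disorder: Sufficient Conditions for Exactness at Finite Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Plefka expansion of Bravi, Sollich and Opper replaces a large nonlinear stochastic system by a Gaussian process with memory and coloured noise. We give deterministic conditions on a smooth drift under which its second order equations, written for the full correlation and response matrices, become exact in the thermodynamic limit. The derivatives of the drift must obey dimension-free bounds on a ball. One polynomial in the Hessian, the *cube*, must be small, as must certain matrix norms of the higher derivatives. The result holds at any coupling strength, on any bounded time interval on which the approximate solution stays bounded and inside the ball. The linear couplings and the noise covariance are arbitrary bounded matrices, and the initial state is Gaussian or deterministic. For long-ranged quadratic drifts whose means vanish by symmetry we remove the Lipschitz bound, provided a local version of the cube decays as a power of the system size. This covers explicit arithmetic networks, on which the original single-site equations are exact. Counterexamples show that the first result needs its condition on higher derivatives, and that the second needs a condition on the cube.

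## 1. Introduction

Mean field theories of large dynamical systems are usually obtained by averaging over random couplings. Plefka's expansion [2], which Roudi and Hertz [3] applied to spin dynamics, needs no such average. It can therefore be used when the couplings are given, as in a biochemical network.

Bravi, Sollich and Opper [1] extended the method to stochastic differential equations with a generic drift, by constraining second moments as well as means. At second order they found a memory term, a coloured noise and, for non-additive interactions, a correction to the equation for the means. Their equations contain Biroli's dynamical TAP equations [4], and the approach has since been developed for reaction networks [5]. They verified exactness for linear dynamics with Gaussian couplings, and asked for which other systems it holds.

For many-body interactions, Ben Arous, Dembo and Guionnet [6] proved the mean field equations of spherical spin glasses with Gaussian couplings. Rigorous results for deterministic or nearly deterministic couplings [7, 8, 9] concern pairwise interactions through a matrix. In physics, closures of this type go back to Kraichnan's random coupling models [10]. They have also been derived diagrammatically for couplings given by Wigner $3j$ symbols [11, 12, 13, 14]. These works treat particular ensembles or particular tensors, and do not provide a test for a given nonlinear drift.

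We provide such a test. Theorem 1 applies to smooth drifts with dimension-free derivative bounds, and assumes no randomness, symmetry or detailed balance. It bounds the finite-time error of the Plefka equations, in matrix form, in terms of the derivatives of the drift. The equations include the correction to the means and allow correlated noise, which was excluded in [1]. Theorem 2 treats long-ranged quadratic networks with a symmetry, whose Lipschitz constant may diverge with the system size. Neither proof sums a perturbation series.

We use Gaussian integration by parts in the manner of Chatterjee [15] and of Nourdin and Peccati [16]. The cube is a tensor analogue of the box norm of Gowers [17]. The idea that one parameter can suppress all crossed contractions is familiar from random matrix theory [18].

Section 2 states the equations, and section 3 proves their exactness for generic drifts. Section 4 gives the result for quadratic drifts, whose proof is in the appendix. Section 5 contains examples and counterexamples.

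## 2. Extended Plefka expansion

We consider $N$ real degrees of freedom obeying

$$\dot x_t=-\Lambda(t)x_t+\phi(x_t)+\xi_t. \tag{2.1}$$

Here $\phi$ is smooth, $\Lambda$ is a continuous matrix function, and $\xi$ is white noise with covariance matrix $\Sigma$. The initial state is an independent Gaussian vector with mean $\mu_0$ and covariance $C_0$. Both covariances may be singular or zero. We write

$$A_{ij}=\partial_j\phi_i,\qquad T_{ijk}=\partial_j\partial_k\phi_i,\qquad T[v]_{ij}=\sum_kT_{ijk}v_k .$$

The linearized flow is $U(t,s)=\partial x_t/\partial x_s$, and its mean is the response.

The order parameters are a mean $\mu(t)$, a covariance kernel $C(t,s)$ and a response matrix $R(t,s)$, $t\ge s$. Angle brackets denote averages over a Gaussian process $z$ with mean $\mu$ and covariance $C$. The prefix $\delta$ denotes deviation from the mean. Set

$$\bar A(t)=\langle A(z_t)\rangle,\qquad \tilde\phi_t=\delta\phi(z_t)-\bar A(t)\,\delta z_t ,$$

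and define the kernels

$$\hat R(t,s)=\langle\delta A(z_t)R(t,s)\delta A(z_s)\rangle,\quad \hat B(t,s)=\langle\tilde\phi_t\tilde\phi_s^{\rm T}\rangle,\quad \hat m(t,s)=\langle A(z_t)R(t,s)\tilde\phi_s\rangle. \tag{2.2}$$

The *Plefka equations* are

$$\dot\mu(t)=-\Lambda(t)\mu(t)+\langle\phi(z_t)\rangle+\int_0^t\hat m(t,r)\,dr, \tag{2.3}$$

$$\partial_tR(t,s)=(\bar A-\Lambda)(t)R(t,s)+\int_s^t\hat R(t,r)R(r,s)\,dr, \tag{2.4}$$

$$\begin{aligned}\partial_tC(t,s)={}&(\bar A-\Lambda)(t)C(t,s)+\int_0^t\hat R(t,r)C(r,s)\,dr\\&+\int_0^s\hat B(t,r)R(s,r)^{\rm T}dr+\mathbb 1_{t<s}\,\Sigma R(s,t)^{\rm T},\end{aligned} \tag{2.5}$$

with $\mu(0)=\mu_0$, $R(s,s)=I$ and $C(0,s)=C_0R(s,0)^{\rm T}$. By a solution we mean a continuous solution of their integrated form. They describe a linear process with memory $\hat R$ and an additional noise of covariance $\hat B$.

These are the complete TAP equations of [1, appendix B], with all second moments retained in place of the single-site ones. In particular, the linear couplings $\bar A-\Lambda$ are treated exactly. When all the matrices in (2.4) and (2.5) are diagonal, we recover the equations of [1], with the noise normalized as in their main text, apart from one term. That term adds $\int_0^t\langle T(z_t)[R(t,r)\tilde\phi_r]\rangle dr$ to $\bar A$. It vanishes for quadratic drifts, and is negligible under the conditions of section 3.

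Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm. We put ${\rm tr}=N^{-1}{\rm Tr}$ and $\|X\|_p^p={\rm tr}\,(X^{\rm T}X)^{p/2}$.

## 3. Exactness in the thermodynamic limit

### 3.1. Motivation and setup

The kernels (2.2) are diagrams with two vertices. We need conditions under which diagrams with more vertices do not contribute.

A *flattening* of a tensor is the matrix obtained by dividing its legs into two nonempty groups. It is *inner* if both groups contain at least two legs. A tensor whose flattenings have norm at most $L$ has Euclidean norm at most $L\sqrt N$.

A tensor $S$ with three legs has no inner flattening, so it requires a different measure. Define its slices by $(S_a)_{bc}=S_{abc}$, and its *cube* by

$$\square(S)=\sum_{a,b,c,d}\big[{\rm Tr}(S_a^{\rm T}S_bS_c^{\rm T}S_d)\big]^2 .$$

This is the contraction of eight copies of $S$ placed at the corners of a cube, with one leg along each axis. It therefore does not depend on the order of the legs.

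For two tensors $S,S'$ and a matrix $O$, let $H=\sum_{ab}O_{ab}S_a\otimes S'_b$. Then

$${\rm Tr}\,(H^{\rm T}H)^2\le\|O\|^4\sqrt{\square(S)\,\square(S')}. \tag{3.1}$$

Indeed, the left side is $\psi\cdot O^{\otimes4}\psi'$, where $\psi_{abcd}={\rm Tr}(S_a^{\rm T}S_bS_c^{\rm T}S_d)$ and $\psi'$ is defined likewise. This is a Cauchy–Schwarz inequality of Haagerup's type. Since $\square(S)^{1/4}$ is the Schatten 4-norm of $\sum_aS_a\otimes S_a$, it follows that $\square^{1/8}$ is a norm, bounded by the Euclidean norm.

Fix $L,\rho\ge1$. A *vertex of order $n$* is one of the $n$-leg tensors $D^{n-1}\phi(x)$ or $D^n(u\cdot\phi)(x)$, where $u$ is a constant vector with $|u|\le\sqrt N$. We assume the following for all $|x|\le\rho\sqrt N$.

- **(A1)** We have $|\phi(x)|\le L\sqrt N$, and all flattenings of vertices of orders 2, 3 and 4 have norm at most $L$.
- **(A2)** All inner flattenings of vertices of orders 4 and 5 have norm at most $\epsilon$.
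- **(A3)** We have $\square(T(x))\le\epsilon^4N$.

So that Gaussian averages exist, we also assume that $\phi$ and its first five derivatives are bounded everywhere by $L(N+|x|)^L$.

**Theorem 1.** *For every $L,\rho,t_*$ there are $c,K>0$ with the following property. Suppose that the assumptions above hold with $N^{-1}\le\epsilon\le c$, and that $\|\Lambda(t)\|,\|\Sigma\|,\|C_0\|\le L$. Let $(\mu,C,R)$ solve the Plefka equations on $[0,t_*]$, with*

$$\|C(t,s)\|,\ \|R(t,s)\|\le L,\qquad|\mu(t)|^2+{\rm Tr}\,C(t,t)\le(\rho-1)^2N .$$

*Then (2.1) has a solution on $[0,t_*]$ on an event $\Omega$ of probability at least $1-e^{-cN}$. Conditionally on $\Omega$, its mean, covariance and response satisfy, at all times in this interval,*

$$N^{-1/2}|\mu^{\rm ex}-\mu|+\|C^{\rm ex}-C\|_1+\|R^{\rm ex}-R\|_1\le K\epsilon. \tag{3.2}$$

*Moreover, let $F=\sum_lu_l\cdot\delta x_{t_l}$ with $\sum_l|u_l|\le L$. Conditionally on $\Omega$,*

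$$\big|\mathbb Ee^{{\rm i}F}-e^{-{\rm Var}F/2}\big|\le KN^{-1/2}. \tag{3.3}$$

Note that $N^{-1}\sum_i|X_{ii}|\le\|X\|_1$. Hence, as $\epsilon\to0$, all but a vanishing fraction of sites have the predicted Gaussian law at any fixed set of times. The interaction strength is measured by $L$ and is arbitrary: the kernels (2.2) remain of order one as $\epsilon\to0$.

In the proof, $\lesssim$ allows constants that depend on $L,\rho,t_*$.

### 3.2. Gaussian calculus

Multiply $\phi$ by a smooth function of $|x|/\sqrt N$ that equals one up to $\rho-\frac14$ and vanishes beyond $\rho$. The new drift has Jacobian of norm $\lesssim1$ everywhere, and its first five derivatives are bounded by a power of $N$. We work with this drift and keep the same notation.

Let $\tau\le t_*$ be the largest time up to which $\mathbb E|x_t|^2\le(\rho-\frac12)^2N$. All times below are at most $\tau$.

The initial state and the noise are generated by a standard Gaussian input $\omega$ over $\mathbb R^N\oplus L^2([0,t_*];\mathbb R^N)$. Let $e_\alpha$ be an orthonormal basis of this space, let $\nabla$ be the Malliavin derivative, and put $J_t=\nabla x_t$. Variation of constants gives

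$$J_th=U(t,0)C_0^{1/2}h_0+\int_0^tU(t,r)\Sigma^{1/2}h(r)\,dr, \tag{3.4}$$

$$\begin{aligned}\nabla_hU(t,s)&=\int_s^tU(t,r)\,T(x_r)[J_rh]\,U(r,s)\,dr,\\ \nabla_hJ_t&=\int_0^tU(t,r)\,T(x_r)[J_rh]\,J_r\,dr.\end{aligned} \tag{3.5}$$

In particular $\|U\|,\|J\|\lesssim1$. Apply Gaussian concentration on a fine grid of times, and bound the noise increments between grid points. This shows that $|x_t|<(\rho-\frac14)\sqrt N$ for all $t\le\tau$, except with probability $e^{-cN}$. We call exceptional events of this size *negligible*. All our variables have moments bounded by powers of $N$, so negligible events contribute $O(\epsilon)$ to the averages below. For the same reason, the cutoff has a negligible effect on (2.2) and (2.3).

Let $\omega'$ be an independent input, and let a superscript $\theta$ denote evaluation at $\theta\omega+\sqrt{1-\theta^2}\,\omega'$. We use the standard identity [15, 16]

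$$\frac d{d\theta}\mathbb E[FG^\theta]=\mathbb E[\nabla F\cdot(\nabla G)^\theta]. \tag{3.6}$$

Its integral over $[0,1]$ is ${\rm Cov}(F,G)$.

For a random vector $X$, put $\Gamma_X=\int_0^1\nabla X\,((\nabla X)^\theta)^{\rm T}d\theta$, so that $\mathbb E\Gamma_X={\rm Cov}X$. For independent $X,Y$, let

$$Z_\lambda=\lambda\mathbb EX+(1-\lambda)\mathbb EY+\sqrt\lambda\,\delta X+\sqrt{1-\lambda}\,\delta Y .$$

Then (3.6) gives

$$\frac d{d\lambda}\mathbb EF(Z_\lambda)=\mathbb E\,DF(Z_\lambda)\cdot(\mathbb EX-\mathbb EY)+\tfrac12\mathbb E\,D^2F(Z_\lambda)\cdot(\Gamma_X-\Gamma_Y). \tag{3.7}$$

We need three definitions.

A *copy* of $x$ is the solution driven by a normalized linear combination of independent inputs.

A random vector is *admissible* if its mean square is at most $(\rho-\frac12)^2N$ and it is the sum of a constant, a bounded linear combination of copies of $x$ at fixed times, and an independent Gaussian vector with covariance of norm $\lesssim1$. By concentration, (A1)–(A3) apply at an admissible vector outside a negligible event. If $X$ and $Y$ are admissible, so is $Z_\lambda$.

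A *line* is a random matrix $M$ with $\|M\|\lesssim1$ and with $|\nabla M|$ bounded by a power of $N$, such that outside a negligible event

$$\nabla_hM=\int P\,S[Jh]\,P'\,d\pi. \tag{3.8}$$

Here $\pi$ is a measure of mass $\lesssim1$, the operators $P,P',J$ have norm $\lesssim1$, and $S[v]$ is $T(x)[v]$ or its transpose, at a point $x$ of the ball. All of these may be random and may depend on the integration variable.

By (3.5), $U(t,s)$ is a line. So is $J_tJ_s'^{\rm T}$ for any two copies. Bounded constant matrices are lines, as are sums, products and transposes of lines.

### 3.3. Diagrams with two vertices

A *melon of order $n$*, for $n=3$ or $4$, is an expression

$$\mathcal M=\frac1N\,V(X_1)\cdot(M_1\otimes\dots\otimes M_n)\,V'(X_2).$$

Here $V,V'$ are vertices of order $n$ with legs matched in any order, $X_1,X_2$ are admissible, and the $M_l$ are lines. Flatten both vertices along the leg that carries $M_1$. Outside a negligible event this gives

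$$|\mathcal M|\le L^2\|M_1\|_1\prod_{l>1}\|M_l\|. \tag{3.9}$$

**Lemma 1.** *Replacing the lines of a melon by their means changes $\mathbb E\mathcal M$ by $O(\epsilon)$.*

*Proof.* It suffices to replace $M_1$. By (3.6), the change is an average of the following terms. The line $M_1$ is replaced by $(\nabla_\alpha M_1)^\theta$, one other factor is differentiated in the direction $e_\alpha$, and $\alpha$ is summed. By (3.8) we may take the first derivative to be $W_\alpha=PS[Je_\alpha]P'$.

Suppose that the second derivative falls on $V(X_1)$. The tensor $\sum_\alpha W_\alpha\otimes\nabla_\alpha X_1$ is $S$ with bounded matrices on its legs, so its Euclidean norm is $\lesssim\sqrt N$. It meets $DV$ along two legs and $V'$ along one. The remaining $n-1\ge2$ legs of $DV$ meet $V'$. The contraction is thus the trace of a product of three matrices. Two have Euclidean norm $\lesssim\sqrt N$, and the third is an inner flattening of $DV$. By (A2) the trace is $O(\epsilon N)$. The same argument applies to $V'(X_2)$.

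Suppose instead that the derivative falls on another line, say $M_2$, and produces $W'_\alpha$. By (3.1) and (A3), the operator $H=\sum_\alpha W_\alpha\otimes W'_\alpha$ has Schatten 4-norm $\lesssim\epsilon N^{1/4}$. The contraction is ${\rm Tr}(HQ)$, where $Q$ is a product of flattenings of $V'$ and $V$ with a bounded matrix between them. Hence $Q$ has operator norm $\lesssim1$, and its singular values sum to $O(N)$. Its Schatten $4/3$-norm is therefore $\lesssim N^{3/4}$, and Hölder's inequality again gives $O(\epsilon N)$. ∎

The next lemma allows us to replace the arguments of the vertices by Gaussian vectors.

**Lemma 2.** *Let $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ be pairs of admissible vectors, and put*

$$d=\sum_lN^{-1/2}|\mathbb EX_l-\mathbb EY_l|+\sum_{l,m}\|{\rm Cov}(X_l,X_m)-{\rm Cov}(Y_l,Y_m)\|_1 .$$

*Then $|\mathbb EF(X)-\mathbb EF(Y)|\lesssim\epsilon+d$ in each of the following cases:*

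1. *$F$ is a melon of order 3 with constant lines;*
2. *$F={\rm tr}\,(OA(X_1))$ with $\|O\|\le1$;*
3. *$F=N^{-1}u\cdot\phi(X_1)$ with $|u|\le\sqrt N$, and $X,Y$ are Gaussian.*

*Proof.* Take $X,Y$ independent and use (3.7). By (A1) its first term is $O(d)$.

In case 1, a diagonal block of $D^2F$ contains a vertex of order 5. This meets a block of $\Gamma_X-\Gamma_Y$ along two legs, and the other vertex along three. Both have Euclidean norm $\lesssim\sqrt N$, so (A2) bounds the contribution by $O(\epsilon)$. An off-diagonal block gives an integral over $\theta$ of melons of order 4. Lemma 1 replaces $\Gamma_X-\Gamma_Y$ there by ${\rm Cov}X-{\rm Cov}Y$, and (3.9) bounds the result by $O(d)$.

In case 2 there is only a diagonal block. It is bounded in the same way, by an inner flattening of $D^3\phi$.

In case 3 the matrices $\Gamma_X,\Gamma_Y$ are the covariances themselves, and $\|D^2(u\cdot\phi)\|\le L$. ∎

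### 3.4. Responses, correlations and means

In this subsection $\mu,C,R$ denote the exact moments, and the kernels (2.2) are evaluated with them. The sign $\simeq$ denotes equality up to $O(\epsilon)$ in $\|\cdot\|_1$ for matrices, and up to $O(\epsilon\sqrt N)$ for vectors. We show that the exact moments solve the Plefka equations in this sense.

Fix $t,r$. Let $\langle\cdot\rangle_Y$ denote the average over a Gaussian pair $(z,z')$ that has the means and covariances of $x_t$ and $x_r$, but cross-covariance $Y$. Put

$$h_1(Y)=\langle A(z)R(t,r)A(z')\rangle_Y,\quad h_2(Y)=\langle\phi(z)\phi(z')^{\rm T}\rangle_Y,\quad h_3(Y)=\langle A(z)R(t,r)\phi(z')\rangle_Y .$$

A derivative with respect to $Y_{kq}$ inserts $\partial_{z_k}\partial_{z'_q}$ into the average. This is Price's formula [19], the Gaussian case of (3.7). With $C=C(t,r)$, Gaussian integration by parts gives

$$\begin{aligned}\hat R&=h_1(C)-h_1(0)=\int_0^1h_1'(aC)[C]\,da,\\ \hat B&=h_2(C)-h_2(0)-h_2'(0)[C]=\int_0^1(1-a)\,h_2''(aC)[C,C]\,da,\\ \hat m&=h_3(C)-h_3(0)-h_3'(0)[C]=\int_0^1(1-a)\,h_3''(aC)[C,C]\,da.\end{aligned} \tag{3.10}$$

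For $\|O\|\le1$ and $|u|\le\sqrt N$, each of ${\rm tr}\,Oh_1'$, ${\rm tr}\,Oh_2''$ and $N^{-1}u\cdot h_3''$ is an averaged melon of order 3. The same Taylor formula writes the term omitted in section 2 as a contraction of $D^4\phi$ with $T$ along three legs, which is $O(\epsilon)$ by (A2).

Let $C_\theta(t,r)={\rm Cov}(x_t,x_r^\theta)$. This vanishes at $\theta=0$ and equals $C(t,r)$ at $\theta=1$. By (3.6), its $\theta$-derivative is $C'_\theta=\mathbb E[J_t(J_r^\theta)^{\rm T}]$.

Let a superscript $\nu$ refer to the input $\nu\omega+\sqrt{1-\nu^2}\,\omega''$, where $\omega''$ is a third independent input. The inputs labelled $\nu$ and $\theta$ have correlation $\nu\theta$. For $0\le a\le1$ put

$$X_a=\mu(t)+a\,\delta x_t+\sqrt{1-a^2}\,\zeta,$$

where $\zeta$ is an independent centred Gaussian vector with covariance $C(t,t)$. For a matrix function $G$ and a random matrix $Z(\omega,\omega')$, identity (3.6) in the variable $\omega$ gives

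$$\mathbb E[\delta G(X_a)Z]=a\int_0^1d\nu\sum_\alpha\mathbb E\big\{DG(X_a^\nu)[J_t^\nu e_\alpha]\;\nabla_\alpha Z\big\}. \tag{3.11}$$

In each of the three applications below, (3.5) turns the right side into an integral of melons of order 3, once it is tested against $O$ or $u$. We replace their lines by means, using Lemma 1. We then replace the arguments of their vertices by a Gaussian pair with the same means and covariances, using Lemma 2. Omitted time arguments are $(t,r)$.

**Responses.** Take $G=A$, $a=1$ and $Z=U(t,s)$. The vertices are $T(x_t^\nu)$ and $T(x_r)$. The lines are $U(t,r)$, $J_t^\nu J_r^{\rm T}$ and $U(r,s)O$. Therefore

$$\mathbb E[\delta A(x_t)U(t,s)]\simeq\int_s^tdr\int_0^1d\nu\;h_1'(C_\nu)[C_\nu']\,R(r,s)=\int_s^t\hat R(t,r)R(r,s)\,dr .$$

Lemma 2 also gives $\mathbb EA(x_t)\simeq\bar A(t)$. Averaging $\partial_tU=(A(x_t)-\Lambda)U$ now yields (2.4).

**Correlations.** By (3.6), ${\rm Cov}(\phi(x_t),x_s)=\int_0^1\mathbb E[A(x_t)Z]\,d\theta$ with $Z=J_t(J_s^\theta)^{\rm T}$. By (3.5),

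$$\begin{aligned}\nabla_hZ={}&\int_0^tU(t,r)\,T(x_r)[J_rh]\,J_r(J_s^\theta)^{\rm T}dr\\&+\theta\int_0^sJ_t(J_r^\theta)^{\rm T}\,T(x_r^\theta)[J_r^\theta h]^{\rm T}\,U^\theta(s,r)^{\rm T}dr.\end{aligned} \tag{3.12}$$

Inserting this in (3.11), we find

$$\mathbb E[\delta A(x_t)Z]\simeq\int_0^t\hat R(t,r)C'_\theta(r,s)\,dr+\int_0^sdr\int_0^1\theta\,d\nu\;h_2''(C_{\nu\theta})[C'_{\nu\theta},C'_\theta]\,R(s,r)^{\rm T}.$$

The $\nu$-integral equals $(h_2'(C_\theta)-h_2'(0))[C_\theta']$. By (3.10), the integral of this over $\theta$ is $\hat B$. Hence

$${\rm Cov}(\phi(x_t),x_s)\simeq\bar A(t)C(t,s)+\int_0^t\hat R(t,r)C(r,s)\,dr+\int_0^s\hat B(t,r)R(s,r)^{\rm T}dr .$$

By (3.4) and (3.6), the covariance of $x_0+\int_0^t\xi$ with $x_s$ is exactly $C_0R(s,0)^{\rm T}+\int_0^{t\wedge s}\Sigma R(s,r)^{\rm T}dr$. This yields (2.5).

**Means.** Let $f=u\cdot\phi$ with $|u|\le\sqrt N$. Formula (3.7), with $\lambda=a^2$, gives

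$$\mathbb Ef(x_t)-\langle f(z_t)\rangle=\int_0^1a\,da\int_0^1d\theta\;{\rm Tr}\,\mathbb E\big[\delta D^2f(X_a)\,J_t(J_t^\theta)^{\rm T}\big].$$

Apply (3.11) with $G=D^2f$, and (3.12) with $s=t$. One vertex is $D^3f(X_a^\nu)$. The other is $T(x_r)$ or $T(x_r^\theta)$, and the cross-covariance of the two arguments is $aC_\nu$ or $aC_{\nu\theta}$ respectively. Since $u$ is arbitrary,

$$\begin{aligned}\mathbb E\phi(x_t)-\langle\phi(z_t)\rangle\simeq\int_0^tdr\int_{[0,1]^3}a^2\,da\,d\theta\,d\nu\,\big\{&h_3''(aC_\nu)[C'_\nu,C'_\theta]\\&+\theta\,h_3''(aC_{\nu\theta})[C'_{\nu\theta},C'_\theta]\big\}.\end{aligned}$$

Put $k(a)=h_3(aC)-h_3(0)-a\,h_3'(0)[C]$. After integration over $\nu$ and $\theta$, the first term becomes $ak'(a)$ and the second becomes $k(a)$. Their integral over $a$ is $k(1)=\hat m(t,r)$. This yields (2.3), including the correction to the means predicted in [1].

### 3.5. Comparison with the exact solution

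We restore the superscript on the exact moments. Let $\Delta(v)$ be the supremum of the left side of (3.2) over times up to $v\le\tau$. Let $\Delta_1(v)$ be the same supremum without the covariance term.

By (3.9), (3.10) and Lemma 2, the two versions of each kernel at $(t,r)$ differ by $O(\epsilon+\Delta(t\vee r))$, in the norms of (3.2). The same holds for $\bar A$ and $\langle\phi\rangle$. All the matrices involved have operator norm $\lesssim1$. Subtracting the two versions of (2.3) and (2.4) therefore gives

$$\Delta_1(v)\lesssim\epsilon+\int_0^v\Delta .$$

For $t,s\le v$, equation (2.5) gives

$$\|(C^{\rm ex}-C)(t,s)\|_1\lesssim\epsilon+\Delta_1(v)+\int_0^v\Delta+\int_0^t\|(C^{\rm ex}-C)(r,s)\|_1\,dr .$$

Apply Gronwall's inequality first in $t$, at fixed $s$, and then in $v$. We obtain $\Delta(\tau)\lesssim\epsilon$.

It follows that $\mathbb E|x_\tau|^2\le((\rho-1)^2+O(\epsilon))N$. For small $\epsilon$, continuity forces $\tau=t_*$. Let $\Omega$ be the event that the cutoff is never reached. Its complement is negligible, which proves (3.2).

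For (3.3), put $\Gamma_\theta=\nabla F\cdot(\nabla F)^\theta$. Differentiating $e^{\lambda^2{\rm Var}F/2}\,\mathbb Ee^{{\rm i}\lambda F}$ in $\lambda$ and using (3.6) gives

$$\big|\mathbb Ee^{{\rm i}F}-e^{-{\rm Var}F/2}\big|\le\int_0^1\mathbb E|\delta\Gamma_\theta|\,d\theta .$$

Now $\Gamma_\theta$ is a sum of terms $u_l\cdot Mu_m$, where $M$ is a line. By (3.8) and the Gaussian Poincaré inequality, its standard deviation is at most a constant times

$$\|T\|_{\rm inj}=\sup_{|v|=1}\|T[v]\|,$$

maximized over the ball, up to a negligible error. The bound $\|D^2(u\cdot\phi)\|\le L$ says precisely that $\|T\|_{\rm inj}\le LN^{-1/2}$. This completes the proof of Theorem 1. ∎

## 4. Quadratic case

Pairwise reactions and fluid models lead to drifts $\phi_i=\frac12\sum_{jk}T_{ijk}x_jx_k$ with constant $T$. Then $\hat m=0$, and

$$\hat R_{im}=\sum_{jklq}T_{ijk}R_{jl}C_{kq}T_{lmq},\qquad\hat B_{im}=\frac12\sum_{jklq}T_{ijk}C_{jl}C_{kq}T_{mlq}. \tag{4.1}$$

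Condition (A2) holds trivially. However, (A1) requires $\|T\|_{\rm inj}\lesssim N^{-1/2}$, which is hard to verify for structured networks and is often false. When the means vanish by symmetry, we can do without it.

Let $\mathcal G$ be a group of orthogonal matrices with no nonzero fixed vector, such that $\phi(gx)=g\phi(x)$ for all $g\in\mathcal G$. Call a matrix *invariant* if it commutes with $\mathcal G$. We assume the following for each tensor $S$ obtained by permuting the legs of $T$.

- **(B1)** For every invariant $M\ge0$, we have $\|\sum_aS_aMS_a^{\rm T}\|\le L\,{\rm tr}M$.
- **(B2)** We have $\|\mathcal K_S\|\le LN^{-\gamma}$ for a fixed $\gamma>0$, where
$$\mathcal K_S=\sum_{a,b,c,d}{\rm Tr}(S_a^{\rm T}S_bS_c^{\rm T}S_d)\;S_a^{\rm T}S_bS_c^{\rm T}S_d .$$

The first condition says that the interactions are long-ranged. The matrix in the second is the cube with one edge cut open, so that ${\rm Tr}\,\mathcal K_S=\square(T)$.

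**Theorem 2.** *Assume (B1) and (B2). Let $\mu_0=0$, and let $\Lambda(t),\Sigma,C_0$ be invariant with norm at most $L$. Suppose that the Plefka equations have a solution on $[0,t_*]$ with $\|C\|,\|R\|\le L$. There are $c>0$ and $N_0$, depending only on $L,\gamma,t_*$, such that the following holds for $N\ge N_0$.*

*Equation (2.1) has a solution on $[0,t_*]$ on an event of probability at least $1-e^{-N^c}$. Conditionally on this event its mean vanishes, and*

$$\|C^{\rm ex}-C\|_2+\|R^{\rm ex}-R\|_2\le N^{-c}.$$

*Moreover, (3.3) holds with right side $N^{-c}$.*

The proof is in the appendix. Its main step shows that the Jacobian along a typical trajectory has norm $O((\log N)^{3/4})$, however large it may be elsewhere.

## 5. Examples and counterexamples

### 5.1. Independent couplings

Let

$$\phi_i=\sum_{k=2}^dN^{-k/2}\sum_{j_1,\dots,j_k}g_{ij_1\dots j_k}\,x_{j_1}\cdots x_{j_k},$$

with independent, centred and uniformly bounded coefficients. Their distributions may differ. We may also add multiples of the same tensors with permuted legs, which produces any degree of reciprocity. For each fixed $\rho$, conditions (A1)–(A3) then hold with $\epsilon=O(N^{-1/4})$, except with exponentially small probability.

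To see this, note that a vertex of order $n$ is a bounded sum of contractions of the coupling tensors with vectors of length $O(\sqrt N)$. For fixed vectors, each contraction has independent subgaussian entries of size $N^{-(n-1)/2}$. By [20, Theorem 4.4.5], a flattening whose smaller group has $m$ legs has norm $O(N^{-(m-1)/2})$. The exceptional probability is $e^{-DN}$, where $D$ can be as large as we wish.

For $n=3$, symmetrization and the contraction principle bound $\mathbb E\,\square^{1/8}$ by a constant times its Gaussian value. Consider a Wick pairing of the eight corners that contains $s_l$ edges parallel to axis $l$. It leaves at most $\sum_l(2+s_l/2)\le8$ free indices and has weight $O(N^{-8})$, so the Gaussian value is $O(1)$. Since $\square^{1/8}$ is convex and $O(1/N)$-Lipschitz in the coefficients, Talagrand's concentration inequality gives $\square=O(1)$ except with probability $e^{-cN^2}$.

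All these quantities are norms of multilinear functions of the vectors. A net of size $e^{O(N)}$ therefore makes the bounds uniform.

The resulting event concerns $\phi$ alone. The initial state, the linear couplings and the noise covariance in Theorem 1 may all be chosen after the couplings have been seen.

### 5.2. An explicit network

Label the sites by the $N=q-1$ nonzero elements of the field $\mathbb F_q$, where $q=2^n$. Let $\mathsf e:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For real $g,\eta$, put

$$T_{ijk}=\frac g{\sqrt N}\,\mathbb 1_{i+j+k=0}\,\big[\mathsf e(i^2jk)+\eta\,\mathsf e(ij^2k)+\eta\,\mathsf e(ijk^2)\big].$$

The drift is a gradient for $\eta=1$, and it conserves $|x|^2$ for $\eta=-\frac12$.

The maps $x_i\mapsto\mathsf e(si)x_i$, $s\in\mathbb F_q$, form a symmetry group with no fixed vector. Its invariant matrices are the diagonal ones. Thus each site may have its own decay rate, noise strength and initial variance. Condition (B1) holds because $T_{ijk}^2=O(1/N)$ and any two indices determine the third.

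The matrix $\mathcal K_S$ is invariant, hence diagonal. Its entries are cube sums with one edge label fixed. Fix also the pair $(j,k)$ at one end of that edge, for which there are at most $q$ choices. The pairs at the eight corners are then

$$(j,k)+\alpha_1(h_1,0)+\alpha_2(0,h_2)+\alpha_3(h_3,h_3),\qquad\alpha\in\{0,1\}^3,\quad h\in\mathbb F_q^3 .$$

Every factor depends on at most two of the $h_l$, except for the three signs at the opposite corner. This includes the conditions that the labels are nonzero.

Take the first of these signs, $\mathsf e(i^2jk)=\mathsf e(j^3k+jk^3)$. Three applications of Cauchy–Schwarz [17] bound the eighth power of the average over $h$ by a constant times the mean of its third difference. This mean is

$$q^{-3}\sum_h\mathsf e\big(h_1h_2h_3(h_1+h_2)\big)\le3/q,$$

as one sees by summing over $h_3$. The other two signs are obtained by permuting the axes. Hence (B2) holds with $\gamma=1/8$.

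Theorem 2 therefore applies, and (4.1) reduces to

$$\hat R_i=\sum_{jk}T_{ijk}T_{jik}R_jC_k,\qquad\hat B_i=\frac12\sum_{jk}T_{ijk}^2C_jC_k .$$

These are the single-site kernels of [1]. On this network they give the exact correlations and responses, in mean square over the sites, on any fixed interval on which their solution stays bounded.

### 5.3. Failure of the approximation

The cube itself occurs as an error of the Plefka equations.

**Proposition 3.** *For every three-leg tensor $T$ there is a quadratic network of $13N$ variables, assembled from eight copies of $T$ with permuted legs, with the following property. Two of its blocks $p,p'\in\mathbb R^N$ have mean zero and satisfy*

$$\mathbb E\,p_t\cdot p'_t=(t^4/24)^2\,\square(T),$$

*whereas the Plefka equations predict zero.*

*Proof.* Divide the corners of the cube into the paths $000,100,110,111$ and $010,011,001,101$. One edge joins their last corners. Five other edges join the two paths. On each of these five, place an independent standard Gaussian vector that is constant in time.

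At each corner place a vector that starts from zero. It is passed along the edge to the next corner of the path, or along the joining edge at the last corner. Its time derivative is $T$, contracted on the other two legs with the vectors arriving there. The vectors $p,p'$ at the last corners are $t^4/24$ times multilinear functions of the five Gaussian vectors. Averaging $p\cdot p'$ closes the cube.

Each corner involves three blocks, and two corners share at most one block. By (4.1), the Plefka equations are therefore solved by $\mu=0$, $R=I$, $\hat R=0$ and a block diagonal $C$, determined successively along the paths. ∎

For example, $T_{ijk}=N^{-1/2}\mathbb 1_{i+j+k=0}$ has a cube of order $N$, and the assembled network satisfies (B1). So (B2) cannot be dropped from Theorem 2.

Nor can (A2) be dropped from Theorem 1. Take a three-leg tensor from section 5.1 with $|T|^2$ of order $N$. Let $v,w$ be independent standard Gaussian vectors, constant in time, and put

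$$\dot p=T[v]w,\qquad\dot y_i=E^2,\qquad E=N^{-1}p\cdot T[v]w,\qquad p_0=y_0=0 .$$

The vertices of order 2 are bounded. Those of orders 3 and 4 consist of bounded multiples of $T$ and of tensors of bounded Euclidean norm. Thus (A1) and (A3) hold.

In the exact dynamics $E=t\,|T[v]w|^2/N$, so $y_i$ has mean of order $t^3$. In the effective process, $p$ is centred and independent of $v,w$. Hence $\langle E^2\rangle=O(1/N)$ and $\hat m=0$, and the predicted mean is $O(1/N)$.

## 6. Discussion and Conclusion

We have shown that exactness of the extended Plefka equations can follow from deterministic properties of the drift. Randomness of the couplings is one way to obtain these properties, and arithmetic structure is another. The mechanism is that small inner flattenings and a small cube let the propagators between two vertices be replaced by their means.

The results have several restrictions. They concern bounded times and additive noise, and the errors in the moments are averaged over sites. Theorem 1 uses full matrices, so its reduction to single-site quantities is a separate question when $\bar A-\Lambda$ is not diagonal. Additive drifts $\sum_jK_{ij}g(x_j)$ with nonlinear $g$ generally have a cube of order $N$, and are not covered.

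We also do not know whether the bound $\|T\|_{\rm inj}=O(N^{-1/2})$ already forces $\square(T)=o(N)$. If it does, Theorem 1 applies to every quadratic network that has a dimension-free Lipschitz constant on the ball.

## Appendix. Proof of Theorem 2

Here $\lesssim$ allows dependence on $L,\gamma,t_*$, and $c>0$ may change from line to line. The letters $S,S',S''$ denote $T$ with its legs in any order. By (B1) with $M=I$, all their flattenings have norm at most $\sqrt L$.

### A.1. Bubbles and triangles

A *bubble* is a bilinear map

$$\mathcal B(X,Z)_{ab}={\rm Tr}(S_aXS'_bZ^{\rm T}).$$

Equivalently, $\mathcal B(X,Z)=\mathbf S(X\otimes Z)\mathbf S'^{\rm T}$, where $\mathbf S,\mathbf S'$ are $N\times N^2$ flattenings.

We regard $\mathcal L_X:Z\mapsto\mathcal B(X,Z)$ and $\mathcal R_P:Z\mapsto ZP$ as operators on matrices with the Euclidean norm. The adjoint of $\mathcal L_X$ is the operator $\mathcal L_X$ of another bubble. Since $|\mathbf S(I\otimes Z)|\lesssim|Z|$, we have $\|\mathcal L_X\|\lesssim\|X\|$.

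For invariant $X$, condition (B1) gives $\|\mathbf S(X\otimes I)\|\lesssim\|X\|_2$. Hence

$$\|\mathcal B(X,Z)\|\lesssim\|X\|_2\|Z\|_2\qquad\text{for invariant }X,Z. \tag{A.1}$$

For invariant $X$ and invariant $P_1,P_2\ge0$, we also have

$$\|\mathcal R_{P_2}\mathcal L_X\mathcal R_{P_1}\|\lesssim\|X\|_4\|P_1\|_8\|P_2\|_8. \tag{A.2}$$

To prove this, write $\mathcal B(X,ZP)=\mathbf S(I\otimes Z)\,(X\otimes P)\mathbf S'^{\rm T}$. The squared operator norm of the last factor is the norm of a bubble at $(X^{\rm T}X,P^2)$. Thus (A.1) gives $\|\mathcal L_X\mathcal R_P\|\lesssim\|X\|_4\|P\|_4$. The square of the left side of (A.2) is the spectral radius of $\mathcal L_X\mathcal R_{P_1^2}\,\mathcal L_X^{\rm T}\mathcal R_{P_2^2}$, and (A.2) follows.

**Lemma 4.** *For all matrices $X,Y,Z$,*

$$\sum_{a,b,c}\big[{\rm Tr}(S_aXS'_bYS''_cZ)\big]^2\lesssim N^{-\gamma/4}\|X\|^2\|Y\|^2|Z|^2 .$$

*Proof.* Normalize the three norms to one. Put $H=\sum_aS_a\otimes S_a$, and define $H',H''$ likewise. By the singular value decomposition, write $Z=Z_1Z_2$, where $\sigma_1=Z_1Z_1^{\rm T}$ and $\sigma_2=Z_2^{\rm T}Z_2$ have Euclidean norm one. The sum is

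$${\rm Tr}\big(HX^{\otimes2}H'Y^{\otimes2}H''Z^{\otimes2}\big)\le|Z_2^{\otimes2}H|\;|H'W|,\qquad W=Y^{\otimes2}H''Z_1^{\otimes2}.$$

The first factor is the Euclidean norm of a bubble at $(I,\sigma_2)$, so it is $\lesssim1$. In the same way $|W|\lesssim1$.

For a matrix $M$ and $\sigma\ge0$, Cauchy–Schwarz gives

$$\Big|\sum_cS_c''^{\rm T}MS''_c\sigma^{1/2}\Big|^2\le L\sum_c|MS''_c\sigma^{1/2}|^2 .$$

In operator form, this says that $H''(I\otimes\sigma)H''^{\rm T}\le L\,I\otimes\sum_cS''_c\sigma S_c''^{\rm T}$. Combine it with $2\sigma_1\otimes\sigma_1\le I\otimes\sigma_1^2+\sigma_1^2\otimes I$. We obtain

$$WW^{\rm T}\le I\otimes\sigma'+\sigma'\otimes I,\qquad\text{where }\sigma'\ge0\text{ and }{\rm Tr}\,\sigma'\lesssim1 .$$

Let $G=H'^{\rm T}H'$. Both partial traces of $G^2$ equal $\mathcal K_{S'}$, so ${\rm Tr}(G^2WW^{\rm T})\lesssim N^{-\gamma}$ by (B2). Therefore $|H'W|^2\le|W|\,|GW|\lesssim N^{-\gamma/2}$. ∎

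Taking equal tensors and $X=Y=Z$ of rank one gives

$$\|T\|_{\rm inj}\lesssim N^{-\gamma/24}. \tag{A.3}$$

### A.2. Cutoff and closure

Put $\ell=(\log N)^{4/5}$. The set $\{x:\|T[x]\|\le\ell\}$ is convex, and $\phi$ is $\ell$-Lipschitz on it. Let $\Pi$ be the nearest point projection onto this set.

Let $\varrho$ be a smooth radial probability density in the unit ball with $\int|D\varrho|\le2N$. For instance, mollify the uniform density on the ball of radius $1/2$. Replace the drift by

$$(\phi\circ\Pi)*\varrho-(\phi*\varrho)(0).$$

This function is smooth, equivariant and $\ell$-Lipschitz, and its second derivatives are bounded by $2N\ell$. Because $\phi$ is quadratic, it agrees with $\phi$ near every point where $\|T[x]\|\le\frac34\ell$.

For the modified dynamics, $\|U\|,\|J\|\le e^{O(\ell)}=N^{o(1)}$. By symmetry, $\mathbb Ex_t=0$, and the means of all products of $U$, $J_tJ_s^{\rm T}$ and their transposes are invariant. For fixed $N$, the Gronwall argument of section 3.5 shows that the Plefka solution is unique. It is therefore invariant, with $\mu=0$.

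We combine the Maurey–Pisier inequality [21] with the bound on Gaussian matrix series [22, Theorem 4.1.1]. For an $n\times n$ matrix function $F$ of a Gaussian input, with $F_\alpha=\nabla_\alpha F$, they give

$$\mathbb E\|\delta F\|\lesssim\sqrt{\log2n}\;\mathbb E\,v(F),\qquad v(F)^2=\max\Big(\Big\|\sum_\alpha F_\alpha F_\alpha^{\rm T}\Big\|,\Big\|\sum_\alpha F_\alpha^{\rm T}F_\alpha\Big\|\Big). \tag{A.4}$$

Let $m(t)=\mathbb E\|T[x_t]\|$. This is continuous, and $m(0)\lesssim\sqrt{\log N}$ by (A.4). Let $\tau\le t_*$ be the largest time up to which $m\le\ell/2$. All times below are at most $\tau$.

By (A.3), $\|T[x_t]\|$ is $N^{-c}$-Lipschitz in the input. Apply Gaussian concentration on a grid of mesh $N^{-4}$. Outside an event of probability $e^{-N^c}$, the increments of $x$ between grid points are at most one, and $\|T[x_t]\|\le\frac34\ell$ for all $t\le\tau$. We now call events of this probability negligible, and allow bounds $N^{o(1)}$ in the definition of a line.

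Lemma 1 and the calculation of responses and correlations in section 3.4 remain valid with $\epsilon=N^{-\gamma/4}$, at the cost of a factor $N^{o(1)}$. The vertices are constant, so Lemma 2 is not needed, and only the flattenings and the cube of $T$ are used. The errors have operator norm $N^{o(1)}$, so they are at most $N^{-c}$ in $\|\cdot\|_2$ as well as in $\|\cdot\|_1$.

Now repeat section 3.5 with $\Delta$ measured in $\|\cdot\|_2$. While $\Delta\le1$, inequality (A.1) bounds the kernels by $O(1)$ and their differences by $O(\Delta)$, both in operator norm. The constants in Gronwall's inequality are therefore independent of $N$. By continuity,

$$\|C^{\rm ex}-C\|_2+\|R^{\rm ex}-R\|_2\le N^{-c}\qquad\text{up to time }\tau. \tag{A.5}$$

It remains to show that $\tau=t_*$.

### A.3. Concentration in operator norm

Let $M$ be a line, and let $X$ be a constant matrix of norm $N^{o(1)}$. We claim that

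$$\mathbb E\|\mathcal L_{\delta M}\|\le N^{-c},\qquad\mathbb E\|\mathcal L_X\mathcal R_{\delta M}\mathcal L_X^{\rm T}\|\le N^{-c}. \tag{A.6}$$

Both families of operators are closed under adjoints. By (A.4), it therefore suffices to bound

$$\sum_\alpha|\mathcal B(\nabla_\alpha M,Z)|^2\qquad\text{and}\qquad\sum_\alpha|\mathcal B(X,Z\,\nabla_\alpha M)|^2$$

by $N^{-c}|Z|^2$, uniformly in $Z$, outside a negligible event. Insert (3.8), use Minkowski's inequality for the integral, and remove $J$ at the cost of $\|J\|^2$. Each sum is then of the form in Lemma 4, with the Euclidean norm taken on the edge that carries $Z$. This proves (A.6).

### A.4. Moments of the linearized flow

Write the symmetric part of $T[x_t]$ as $F(t)=\sum_a(x_t)_aF_a$. The $F_a$ are constant symmetric matrices with $\sum_aF_a^2\le LI$. Put $\varphi(\beta)=\mathbb E\,{\rm tr}\,e^{\beta F}$. By (3.6),

$$\varphi'(\beta)=\beta\int_0^1d\theta\;\mathbb E\big[J_t(J_t^\theta)^{\rm T}\cdot\Xi\big],\qquad\Xi_{ab}=\int_0^1{\rm tr}\big(F_ae^{y\beta F}F_be^{(1-y)\beta F}\big)\,dy .$$

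The matrix $N\Xi$ is an average of bubbles of the two exponentials. Consequently, $|M\cdot\Xi|$ is at most $e^{\beta\|F\|}$ times the largest of the norms $\|\mathcal L_M\|$. It is also $\lesssim e^{\beta\|F\|}\|M\|_2$.

For fixed $\beta\ge0$, concentration gives $\mathbb Ee^{2\beta\|F\|}=N^{o(1)}$. By (A.6) and Cauchy–Schwarz, we may replace $J_t(J_t^\theta)^{\rm T}$ by its mean. By (A.5), we may then replace the integral of this mean by $C(t,t)$. The total error is $N^{-c}$.

The matrix $\Xi$ is positive semidefinite. Convexity of the exponential, applied in an eigenbasis of $F$, gives ${\rm Tr}\,\Xi\le L\,{\rm tr}\,e^{\beta F}$. Hence $\varphi'\le L^2\beta\varphi+N^{-c}$, so $\varphi(\beta)=O(1)$ for every fixed $\beta$.

Outside a negligible event, $U(t,s)$ is a limit of products of exponentials of $-\Lambda$, of $F$, and of the antisymmetric part of $T[x]$. The last exponentials are orthogonal. Hölder's inequality for Schatten norms, followed by the inequality of arithmetic and geometric means, gives

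$$\|U(t,s)\|_p^p\le\frac{e^{pLt_*}}{t-s}\int_s^t{\rm tr}\,e^{p(t-s)F(r)}\,dr .$$

Together with (3.4), this shows that for each fixed $p$,

$$\mathbb E\|U(t,s)\|_p^p+\mathbb E\|J_tJ_s^{\rm T}\|_p^p=O(1). \tag{A.7}$$

These bounds do not involve $\ell$.

### A.5. The norm of the Jacobian

Let $Q_t=J_tJ_t^{\rm T}$ and $\Phi(M)=\sum_aS_aMS_a^{\rm T}$. We apply (A.4) twice, first to $T[x_t]$ and then to $\Phi(Q_t)$:

$$\begin{aligned}m(t)^2&\lesssim\log N\;\max_S\mathbb E\|\Phi(Q_t)\|,\\ \mathbb E\|\Phi(Q_t)\|&\lesssim\|\Phi(\mathbb EQ_t)\|+\sqrt{\log N}\;\mathbb E\,v(\Phi(Q_t)).\end{aligned} \tag{A.8}$$

By (B1) and (A.7), $\|\Phi(\mathbb EQ_t)\|\lesssim1$. We show that $\mathbb E\,v(\Phi(Q_t))\lesssim1$ as well.

By (3.5), $\nabla_hQ_t$ is an integral over $r$ of two terms $X\,S'[J_rh]\,Y$. The pair $(X,Y)$ is either $(U(t,r),J_rJ_t^{\rm T})$ or $(J_tJ_r^{\rm T},U(t,r)^{\rm T})$.

For a unit vector $u$, the vectors $\Phi(XS'[J_re_\alpha]Y)u$ are the columns of $\mathcal B(X,Z_uY^{\rm T})J_r$, for a suitable bubble. Here $Z_u$ is $T$ contracted with $u$ on one leg, so $|Z_u|\lesssim1$. It therefore suffices to bound the mean of

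$$\big\|\mathcal R_{Q_r^{1/2}}\,\mathcal L_X\,\mathcal R_{Y^{\rm T}}\big\| .$$

We make three replacements. By (A.6), each changes this mean by at most $N^{-c}$.

1. Replace $X$ by $\bar X=\mathbb EX$.
2. The squared norm now depends on $Y$ only through $\mathcal L_{\bar X}\mathcal R_{YY^{\rm T}}\mathcal L_{\bar X}^{\rm T}$. Replace $Y$ by $P_1=(\mathbb EYY^{\rm T})^{1/2}$.
3. The squared norm depends on $Q_r$ only through $\mathcal L_{\bar X}^{\rm T}\mathcal R_{Q_r}\mathcal L_{\bar X}$. Replace $Q_r^{1/2}$ by $P_2=(\mathbb EQ_r)^{1/2}$.

The matrices $\bar X,P_1,P_2$ are invariant. By (A.2) and (A.7), the remaining norm is $O(1)$.

Thus (A.8) gives $m(t)\lesssim(\log N)^{3/4}$, which is less than $\ell/2$ for large $N$. By continuity, $\tau=t_*$.

The event that $\|T[x_t]\|\le\frac34\ell$ throughout $[0,t_*]$ is invariant under $\mathcal G$, and its complement is negligible. On it, the modified and original dynamics agree. Hence (A.5) proves the assertion about the moments. The Gaussian estimate follows as in section 3.5, using (A.3). ∎
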